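# A HALF-EXPONENTIAL LIMIT FOR THE LOW FREQUENCY CONTENT OF PREDICTION ERRORS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

A weakly stationary process with a spectral density $f$ is to be predicted on $[0,1]$ from $N$ values or derivatives observed in that interval. Fix a bounded symmetric set of frequencies of positive spectral mass. Let $\Lambda_N$ be the fraction of the prediction error variance due to this set, for the worst linear predictand and the best design. For a class of densities of order $\omega^{-2n}$, Stein (1999) obtained $\Lambda_N=O(N^{-2n})$, a rate that improves with smoothness. We show where the improvement ends. For an explicit increasing function $H$ with $H(H(x))=e^x$, some process has $\Lambda_N=o(1/H(N))$, while no process has $\Lambda_N=O(1/H(N^{1+\eta}))$ for any $\eta>0$. Much greater smoothness is harmful. If $f$ lies between two stretched exponentials of exponent $\beta\in(0,1)$, then $\Lambda_N\ge cN^{1-1/\beta}$, and this order is attained for some such $f$. The same results hold for the worst effect of misspecifying $f$ on the given frequencies, provided, in the case of efficiency, that both endpoints are observed.

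## 1. Introduction

Stein (1999) measured the influence of low frequencies on linear prediction by the fraction of the error variance that they carry. For observations on an infinite lattice, his Theorem 1 bounds this fraction by the aliased part of the spectrum. The bound improves as the spectral density decays faster. It can be exponentially small in the reciprocal of the spacing, and it vanishes for a bandlimited process on a fine enough lattice.

On a finite interval, his Theorem 3 gives the lattice rate $N^{-2n}$ for sufficiently regular densities of order $\omega^{-2n}$, when $n-1$ derivatives are observed along with the process. Since $n$ is arbitrary, one might expect a smooth enough process, suitably sampled, to give an exponential or stretched exponential rate on an interval as well. This paper shows that no process does.

An example shows what goes wrong. Consider the infinitely differentiable process with spectral density
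$$
f(\omega)=\prod_{j=1}^\infty\Big(1+\frac{\omega^2}{j^4}\Big)^{-1},
$$
for which $-\log f(\omega)$ is of order $|\omega|^{1/2}$ at high frequencies. On the infinite lattice with spacing $1/N$, the frequencies in $[-1,1]$ carry a fraction $O(\exp(-cN^{1/2}))$ of the variance of any prediction error. On $[0,1]$ with $N$ equally spaced observations, the worst fraction turns out to be at least $cN^{-1/2}$. With the best possible design it is of exact order $N^{-1}$. By comparison, the nondifferentiable process with covariance $e^{-|t|}$ achieves $O(N^{-2})$.

The proofs combine two obstacles, which can be described informally as follows. Because of aliasing in the interior, $M$ observations cannot push the fraction far below the size of the spectrum near frequency $M$. Because of the endpoints, $N$ observations cannot push it below $M^{-2}$ if the spectrum near frequency $M$ is smaller than $M^{-CN}$. Success at sample size $N$ therefore limits success at the much larger sample size $M$. As a result, the reciprocal of a rate of convergence, composed with itself, cannot grow much faster than an exponential.

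Section 2 states this limit, which needs no assumption on the shape of $f$, and gives polynomial lower bounds for very smooth processes. Section 3 gives matching examples. Section 4 proves the lower bounds, and Section 5 applies the results to prediction with an incorrect spectral density. The Appendix treats the design of regression experiments. Throughout, the process is indexed by the line, and the worst case is taken over all linear predictands and not just point values.

The closest earlier results are the upper bounds of Stein (1990, 1999). The sharpness examples in the latter paper concern the infinite lattice. Kirchner and Bolin (2022) characterize when an incorrect covariance gives uniformly asymptotically optimal predictions, which is a question about convergence rather than its speed. For kernels of finite smoothness, approximation theory has long recognized that boundaries reduce rates and that extra points near the boundary can compensate; see Johnson (1998), Hangelbroek (2017) and Karvonen, Santin and Wenzel (2025). The losses found here persist under every placement of the points. For infinitely differentiable covariances, Dette and Zhigljavsky (2021) use the moment problem to show when a constant mean can be estimated without error. That happens in the degenerate case of the alternative recalled in Section 2, and our work lies mainly in the other case.

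## 2. Lower bounds for arbitrary designs

Let $Z$ be a real, mean 0, weakly stationary process on $\mathbb R$ with spectral density $f$. Fix a bounded symmetric Borel set $B$ with $\int_Bf>0$. The letters $c$ and $C$ denote positive constants that depend only on $f$ and $B$ and may change from line to line.

Write $\langle\varphi,\mu\rangle=\int\varphi\bar\mu f$, with norm $\|\cdot\|$. Let $\mathscr V_0$ be the complex span of $e^{i\omega t}$, $0\le t\le1$, and let $\mathscr V$ be its closure in $L^2(f)$. Under the correspondence $Z(t)\leftrightarrow e^{i\omega t}$, the elements of $\mathscr V$ are the linear predictands determined by $Z$ on $[0,1]$.

A *design* $X$ of size $N$ is a list of $N$ points of $[0,1]$. Listing $t$ exactly $m$ times means that $Z(t),\dots,Z^{(m-1)}(t)$ are observed, which is allowed when these mean square derivatives exist. Let $\mathscr V_X$ be the span of the corresponding functions $\omega^je^{i\omega t}$, and let $P_X$ be the projection onto it. The errors of best linear predictors form the space $\mathscr V_X^\perp=\mathscr V\ominus\mathscr V_X$. Define
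$$
\Lambda(X)=\sup_{0\ne V\in\mathscr V_X^\perp}\frac{\int_B|V|^2f}{\|V\|^2},
\qquad
\Lambda_N=\inf\{\Lambda(X): X\text{ has size at most }N\}.
$$
Complex scalars are only a convenience. Each $V\in\mathscr V_X^\perp$ is $V'+iV''$, where $V'$ and $V''$ correspond to real prediction errors. The integral of $|V|^2f$ over a symmetric set is the sum of those of $|V'|^2f$ and $|V''|^2f$, so real errors give the same supremum.

**THEOREM 1.** *For every $f$ and $B$ as above, there are $c$ and $C$ such that, for all integers $M,N\ge3$ and with $\sigma=N\log M$,*
$$
\Lambda_N\le cM^{-2}\quad\text{implies}\quad\Lambda_M\ge\exp(-C\sigma\log\sigma).
$$

To turn this into a statement about rates, we use a compositional square root of the exponential. Such functions are classical, and Kneser (1950) constructed an analytic one. An elementary one suffices here. Define $H$ on $[0,\infty)$ by
$$
H(x)=x+\tfrac12\ \text{ on }[0,\tfrac12],\qquad
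H(x)=e^{x-1/2}\ \text{ on }[\tfrac12,1],\qquad
H(e^u)=e^{H(u)}\ \text{ for }u\ge0 .
$$
Induction over the intervals $[0,1],[1,e],[e,e^e],\dots$ shows that $H$ is continuous, $H(H(x))=e^x$, $H(x)\ge x+\frac12$ and $H'\ge1$. The last claim uses the identity $H'(x)=H'(\log x)H(x)/x$ for $x>1$.

Three applications of the recursion to $H(x)\ge x+\frac12$ give $H(x)\ge\exp\{(\log x)^{1.6}\}$ for large $x$. Hence $H'(x)\ge H(x)/x\ge x^2$, and then $xH'(x)/H(x)\ge(\log x)^2$, for large $x$. Since $\log H(x)=H(\log x)$, it follows that for fixed $\lambda>1$ and large $x$,
$$
H(\lambda x)\ge x^3H(x),\qquad H(x^\lambda)\ge H(x)^3,\qquad \log H(x)=H^{-1}(x)=x^{o(1)}. \tag{2.1}
$$
Thus $H$ grows faster than every power and more slowly than every $\exp(x^\eta)$, $\eta>0$.

**COROLLARY 1.** *For every $f$ and $B$ as above and every $\eta>0$,*
$$
\limsup_{N\to\infty}H(N^{1+\eta})\,\Lambda_N=\infty .
$$
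*In particular, $\Lambda_N$ is never $O(\exp(-N^\eta))$.*

Section 3 shows that the conclusion can fail for $\eta=0$, and that the upper limit cannot be replaced by a lower limit. For very smooth processes, much larger lower bounds hold at every sample size.

**THEOREM 2.** *Let $0<\beta<1$ and $N\ge2$.*

(a) *If $f(\omega)\le b_1\exp(-b_2|\omega|^\beta)$ for all $\omega$ and some $b_1,b_2>0$, then $\Lambda_N\ge c(N\log N)^{1-1/\beta}$.*

(b) *If in addition $f(\omega)\ge b_3\exp(-b_4|\omega|^\beta)$ for all $\omega$ and some $b_3,b_4>0$, then $\Lambda_N\ge cN^{1-1/\beta}$. In this case the design $X=\{j/(N-1):0\le j<N\}$ has $\Lambda(X)\ge cN^{\beta-1}$.*

Under the conditions of (b), the fraction on the infinite lattice with spacing $1/N$ is $O(\exp(-cN^\beta))$. So raising $\beta$ improves the lattice bound while making the obstruction on the interval more severe. If the bound in (a) holds with $\beta=1$, then polynomials are dense in $L^2(f)$, so that $\mathscr V=L^2(f)$ and $\Lambda_N=1$ for all $N$.

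The proofs rest on the following classical result, which combines Krein's alternative [Pitt (1972), Dym and McKean (1976)] with Theorem 23 of de Branges (1968). It is usually stated for a symmetric interval, that is, for $e^{-i\omega/2}\mathscr V$. For an entire function $\varphi$, put $\varphi^\sharp(w)=e^{iw}\overline{\varphi(\bar w)}$.

*Either $\mathscr V=L^2(f)$, or $\mathscr V$ is a Hilbert space of entire functions of exponential type at most 1 on which all point evaluations are continuous. In the second case there is an entire function $A$, with $|A^\sharp|<|A|$ in the open upper half-plane, such that $\varphi(z)=\langle\varphi,k_z\rangle$ for all $\varphi\in\mathscr V$, where $k_z\in\mathscr V$ is given by*
$$
k_z(w)=\frac{A(w)\overline{A(z)}-A^\sharp(w)\overline{A^\sharp(z)}}{2\pi i(\bar z-w)} . \tag{2.2}
$$

In the second case, the uniform boundedness principle and (2.2) give, respectively,
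$$
\|k_w\|\le Ce^{2|w|}\quad(w\in\mathbb C),\qquad
\|k_w\|^2\le\frac{|A(w)|^2}{4\pi\operatorname{Im}w}\quad(\operatorname{Im}w>0). \tag{2.3}
$$

Theorems 1 and 2 are proved in Section 4.

**PROOF OF COROLLARY 1.** Suppose $\Lambda_N=O(1/H(N^{1+\eta}))$, and put $M=\lceil H(N^{1+\eta/2})\rceil$. By (2.1), $\Lambda_N=O(M^{-3})$ and $\log M=N^{o(1)}$. Theorem 1 then gives $\Lambda_M\ge\exp(-N^{1+o(1)})$. But the supposition, applied at $M$, gives
$$
\Lambda_M=O(1/H(M))=O(\exp(-N^{1+\eta/2})),
$$
a contradiction. The last assertion follows from $\log H(x)=x^{o(1)}$. $\square$

## 3. Autoregressions of infinite order

Let $0<a_1\le a_2\le\cdots$ satisfy $\sum1/a_j<\infty$, and set
$$
f_n(\omega)=\prod_{j\le n}\Big(1+\frac{\omega^2}{a_j^2}\Big)^{-1},\qquad f=\lim_{n\to\infty} f_n,\qquad\tau_n=\sum_{j>n}\frac1{a_j}. \tag{3.1}
$$
Here $f_n$ is the spectral density of a continuous time autoregression of order $n$. The reciprocal of $f$ is entire of exponential type 0, a situation studied by Levinson and McKean (1964).

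Let $X_n$ be the design that lists 0 and 1 each $n$ times and lists $1/n,\dots,(n-1)/n$ once. Its size is $3n-1$.

**THEOREM 3.** *Let $f$ be given by (3.1). For all large $n$,*
$$
\Lambda(X_n)\le C\{\tau_n+f_n(n)\}. \tag{3.2}
$$
*If $\log a_n=o(n)$, then for all large $N$,*
$$
\Lambda_N\ge c\,\tau_{2N}. \tag{3.3}
$$

The term $f_n(n)$ comes from aliasing and decreases when the $a_j$ are made smaller. The term $\tau_n$ comes from the endpoints and moves the other way. Balancing them gives part (a) of the next result.

**COROLLARY 2.** *Let $f$ be given by (3.1).*

(a) *If $a_j=j^2H(3j)$, then $\Lambda_N=o(1/H(N))$.*

(b) *If $a_j=j^{1/\beta}$ with $0<\beta<1$, then $f$ satisfies the conditions of Theorem 2(b), and $\Lambda_N\asymp N^{1-1/\beta}$.*

(c) *For any positive sequence $d_N\to0$, the $a_j$ can be chosen so that $\Lambda_N\to0$ and $\Lambda_N/d_N\to\infty$.*

Derivative observations are not essential for these rates. If a multiple point is replaced by a tight cluster of distinct points, the divided differences converge in mean square to the derivatives. The projections then converge in norm, so $\Lambda$ changes arbitrarily little.

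Theorem 3 also explains the upper limit in Corollary 1. Take $n_0=0$, $n_{k+1}=2^{n_k}$, and $a_j=n_k^2$ for $n_{k-1}<j\le n_k$. With $n=n_k^2$, both terms in (3.2) are $O(2^{-n_k})$. Thus $\Lambda_N=O(\exp(-cN^{1/2}))$ along a sparse sequence of sample sizes.

The proof of (3.2) uses the known structure of optimal linear estimators under a finite autoregression: an integral plus derivative terms at the endpoints. See Dette, Pepelyshev and Zhigljavsky (2019) for low order cases and references. We derive the form that we need.

**PROOF OF (3.2).** Put $A_n(w)=\prod_{j\le n}(1-iw/a_j)$, so that $f_n=|A_n|^{-2}$ on $\mathbb R$. The function
$$
\Theta_n(w)=\frac{A_n^\sharp(w)}{A_n(w)}=e^{iw}\prod_{j\le n}\frac{1+iw/a_j}{1-iw/a_j}
$$
is inner in the upper half-plane and analytic across $\mathbb R$. Let $k^n_z$ be given by (2.2) with $A_n$ in place of $A$. Polynomial division gives
$$
k_z^n(w)=p(w)+q(w)e^{iw}+\frac{A_n(\bar z)A_n(-\bar z)}{2\pi}I_{\bar z}(w),
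\qquad I_\zeta(w)=\int_0^1e^{i(w-\zeta)t}\,dt, \tag{3.4}
$$
where $p$ and $q$ are polynomials of degree less than $n$. In particular, $k_z^n$ lies in the closure of $\mathscr V_0$ in $L^2(f_n)$.

For $\varphi\in\mathscr V_0$, both $\varphi/A_n$ and $\varphi^\sharp/A_n$ belong to the Hardy space $\mathcal H^2$ of the upper half-plane. Hence $\varphi/A_n\in\mathcal H^2\ominus\Theta_n\mathcal H^2$. For $\operatorname{Im}z\ge0$, this space has reproducing kernel $\{1-\overline{\Theta_n(z)}\Theta_n(w)\}/\{2\pi i(\bar z-w)\}$. It follows that $k_z^n$ is the reproducing kernel for the density $f_n$. For real $\xi$ and for $u>0$,
$$
k_\xi^n(\xi)=\frac{|A_n(\xi)|^2}{2\pi}\Big(1+\sum_{j\le n}\frac{2a_j}{a_j^2+\xi^2}\Big),\qquad
k^n_{iu}(iu)=\frac{A_n(iu)^2\{1-\Theta_n(iu)^2\}}{4\pi u}.
$$

Now $k^n_z(z)$ is the supremum of $|\varphi(z)|^2/\int|\varphi|^2f_n$ over nonzero $\varphi\in\mathscr V_0$, and the denominators decrease to $\|\varphi\|^2$. So the corresponding supremum for $f$ is $\lim_nk_z^n(z)$. This limit is bounded on bounded real intervals, which shows that $\mathscr V\ne L^2(f)$ and $\|k_z\|^2=\lim_n k_z^n(z)$. Using $|\Theta_n(iu)|\le e^{-u}$, we obtain
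$$
0\le\|k_\xi\|^2-k_\xi^n(\xi)\le C\tau_n\quad(\xi\in B),\qquad
\|k_{iu}\|\asymp u^{-1/2}\prod_j\Big(1+\frac u{a_j}\Big)\quad(u\ge1). \tag{3.5}
$$

Next we approximate $I_\xi$, for $\xi\in B$, from $X=X_n$. The function
$$
g(t)=\sum_{J\ne0}\frac{e^{i(2\pi nJ-\xi)t}}{A_n(\xi-2\pi nJ)}
$$
satisfies, in the sense of distributions,
$$
A_n(i\,d/dt)\,g=e^{-i\xi t}\Big(n^{-1}\sum_{j\in\mathbb Z}\delta_{j/n}-1\Big).
$$
In particular $g$ is piecewise smooth. Applying the same operator to $g1_{[0,1]}$ gives the right-hand side restricted to $(0,1)$, plus derivatives of order less than $n$ of $\delta_0$ and $\delta_1$. Taking Fourier transforms,
$$
A_n(\omega)\int_0^1g(t)e^{i\omega t}\,dt=\mu(\omega)-I_\xi(\omega)
$$
for some $\mu\in\mathscr V_X$. By the Plancherel and Parseval identities,
$$
\int|\mu-I_\xi|^2f_n=2\pi\sum_{J\ne0}f_n(\xi-2\pi nJ)\le Cf_n(n).
$$
The inequality holds for large $n$, because then $|\xi-2\pi nJ|\ge n|J|$ and $f_n(nJ)\le2f_n(n)/J^2$. By (3.4), the squared distance in $L^2(f_n)$ from $k^n_\xi$ to $\mathscr V_X$ is at most $Cf_n(n)$. Since $f\le f_n$,
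$$
\|P_Xk_\xi\|^2=\sup_{\mu\in\mathscr V_X}\frac{|\mu(\xi)|^2}{\|\mu\|^2}
\ge\sup_{\mu\in\mathscr V_X}\frac{|\mu(\xi)|^2}{\int|\mu|^2f_n}\ge k^n_\xi(\xi)-Cf_n(n).
$$
With (3.5), this gives $\|k_\xi-P_Xk_\xi\|^2\le C\{\tau_n+f_n(n)\}$ on $B$. Finally, $V(\xi)=\langle V,k_\xi-P_Xk_\xi\rangle$ for $V\in\mathscr V_X^\perp$, so
$$
\Lambda(X)\le\int_B\|k_\xi-P_Xk_\xi\|^2f(\xi)\,d\xi, \tag{3.6}
$$
and (3.2) follows. $\square$

The bound (3.3) is proved in Section 4.

**PROOF OF COROLLARY 2.** We apply (3.2) with $n=\lfloor N/3\rfloor$.

(a) We have $\tau_n\le1/\{nH(N)\}$. Put $x=\log H(N)$, so that $H(x)=N$, and put $m=\lfloor x/6\rfloor$. For large $N$ we have $m\le n$ and, by (2.1), $a_m\le(x/6)^2H(x/2)\le N/x$. Therefore
$$
f_n(n)\le(a_m/n)^{2m}\le(4/x)^{2m}=o(e^{-x})=o(1/H(N)).
$$

(b) Comparison of the sum with an integral gives $-\log f(\omega)\asymp|\omega|^\beta$ for $|\omega|\ge1$. Also $\tau_n\asymp n^{1-1/\beta}$ and $f_n(n)\le2^{-\lfloor n^\beta\rfloor}$. Now use (3.2) and (3.3).

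(c) Every positive null sequence has a convex decreasing majorant that tends to 0. Choose a convex decreasing null sequence whose term of index $2N$ is at least $d_N^{1/2}$, add $1/(n+1)$ to its $n$th term, and call the result $\tau_n$. Then $a_n=1/(\tau_{n-1}-\tau_n)$ is nondecreasing and at most $n(n+1)$. So (3.3) gives $\Lambda_N\ge cd_N^{1/2}$, while (3.2) gives $\Lambda_N\to0$. $\square$

## 4. Proofs of the lower bounds

We bound from below a smaller quantity than $\Lambda(X)$, since this will be needed in Section 5. Fix a set $B_0\subset B$ of positive Lebesgue measure on which $f(\omega)$ and $|\sin\omega|$ are bounded away from 0. Define
$$
\varepsilon(X)=\sup_{0\ne V\in\mathscr V_X^\perp}\frac{\int_{B_0}|V(\omega)|\,d\omega}{\|V\|}.
$$
By the Cauchy–Schwarz inequality, $\varepsilon(X)^2\le C\Lambda(X)$. Adding points cannot increase $\varepsilon(X)$, so a design of size at most $N$ may be taken to have size $N$.

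Suppose first that $\mathscr V=L^2(f)$. By Lyapunov's convexity theorem, some function that equals $\pm1$ on $B_0$ and 0 elsewhere is orthogonal to the finite-dimensional space $\mathscr V_X$. Then $\varepsilon(X)\ge c$ for all designs, and all the lower bounds are trivial. For the rest of the section, assume that (2.2) and (2.3) hold.

Each $\mu\in\mathscr V_X$ has the form $\mu(w)=\ell(e^{iwt})$, where $\ell$ is a combination of the observed evaluations and derivatives, acting in $t$. This $\ell$ annihilates every smooth function that vanishes on $X$, multiplicities included. The first lemma uses this fact to limit the growth of $\mu$. Its inequalities are of a classical kind; compare Turán (1984).

**LEMMA 1.** *Let $X$ have size $N$ and let $\mu\in\mathscr V_X$. Then*
$$
|\mu(w)|\le3|w|^N\max_{|z|=1}|\mu(z)|\qquad(\operatorname{Im}w\ge0,\ |w|\ge2), \tag{4.1}
$$
$$
|\mu(iv)|\le(11v/x)^N\max_{0\le u\le x}|\mu(iu)|\qquad(0<x\le v). \tag{4.2}
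$$

**PROOF.** Let $t_1,\dots,t_N$ be the design points. The Newton form of the polynomial that interpolates $e^{iwt}$ on $X$ is $\sum_{j<N}c_j\prod_{l\le j}(t-t_l)$. By the Hermite–Genocchi formula, $|c_j|\le|w|^j/j!$. Cauchy's estimate gives $|\ell(t^r)|=|\mu^{(r)}(0)|\le r!\max_{|z|=1}|\mu|$. Hence
$$
\Big|\ell\Big(\prod_{l\le j}(t-t_l)\Big)\Big|\le\sum_{r\le j}\binom jr r!\,\max_{|z|=1}|\mu|\le3\,j!\max_{|z|=1}|\mu| .
$$
Since $\ell$ takes the same value on $e^{iwt}$ and on its interpolant, summing over $j$ gives (4.1).

For (4.2), put $m=\lceil Nv/x\rceil$ and $s=v/m\le x/N$. Let $\sum_{j<N}p_jz^j$ interpolate $z^m$ at the nodes $e^{-st_l}\in(0,1]$. Its $j$th Newton coefficient is at most $\binom mj$ in absolute value, so
$$
\sum_{j<N}|p_j|\le\sum_{j<N}2^j\binom mj\le(2em/N)^N\le(11v/x)^N .
$$
The function $e^{-vt}-\sum p_je^{-jst}$ vanishes on $X$. Thus $\mu(iv)=\sum p_j\mu(ijs)$, which gives (4.2). $\square$

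The next lemma expresses the obstacle at the endpoints. When $\varepsilon(X)$ is small, some element of $\mathscr V_X$ must follow the growth of $A$ far from the origin.

**LEMMA 2.** *There is a constant $C_1$ such that every design $X$ admits $\mu\in\mathscr V_X$ with $\|\mu\|\le C_1$ and*
$$
\Big|\frac{\mu(w)}{A(w)}-\frac iw\Big|\le C_1\Big\{\frac1{|w|^2}+\frac{\varepsilon(X)}{(\operatorname{Im}w)^{1/2}}\Big\}
\qquad(\operatorname{Im}w>0,\ |w|\ge C_1). \tag{4.3}
$$

**PROOF.** The entire functions $A$ and $A^\sharp$ have equal moduli on $\mathbb R$ and unequal moduli above it, so they are linearly independent on $B_0$. Hence there is a bounded function $g$ on $B_0$, not depending on $X$, with
$$
\int_{B_0}g\overline A=2\pi,\qquad\int_{B_0}g\overline{A^\sharp}=0 .
$$
Let $G=\int_{B_0}g(\xi)k_\xi\,d\xi\in\mathscr V$. In (2.2), use $1/(\xi-w)=-1/w+O(|w|^{-2})$ and $|A^\sharp(w)|\le|A(w)|$. This gives $G(w)/A(w)=i/w+O(|w|^{-2})$, uniformly as $|w|\to\infty$ in the upper half-plane.

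Take $\mu=P_XG$. Since $\langle G,V\rangle=\int_{B_0}g\overline V$ for $V\in\mathscr V$, we have $\|G-\mu\|\le C\varepsilon(X)$. The second bound in (2.3) now gives (4.3). $\square$

The obstacle in the interior comes next. Its starting point, a nonnegative polynomial vanishing at the nodes, is a standard device in the theory of quadrature.

**LEMMA 3.** *Let $w_j=4\pi j+i$. If $\sigma\ge2$ and $\sum_{|j|\le M}\|k_{w_j}\|\le e^\sigma$, then every design $X$ of size $M$ has $\varepsilon(X)\ge\exp(-C\sigma\log\sigma)$.*

**PROOF.** Let $p(t)=\sum_{|j|\le M}p_je^{4\pi ijt}$ be the multiple of $\prod_l|e^{4\pi it}-e^{4\pi it_l}|^2$ that has $p_0=1$. Since $p\ge0$, all $|p_j|\le1$. The function $p(t)e^{-t}=\sum p_je^{iw_jt}$ vanishes on $X$, so $\sum p_j\mu(w_j)=0$ for all $\mu\in\mathscr V_X$. That is,
$$
V=\sum_{|j|\le M}\bar p_jk_{w_j}\in\mathscr V_X^\perp,\qquad\|V\|\le e^\sigma .
$$

We first show that $V$ is not small at some frequency of size $O(\sigma)$. Let $S$ be the sum of $n+1$ independent random variables, one uniform on $[0,1/2]$ and $n$ uniform on $[0,1/(2n)]$. Put $G(w)=E\exp\{i(w-i)S\}$. Since $0\le S\le1$, we have $G\in\mathscr V$. Also $G(w_j)=1\{j=0\}$, and $|G(\omega)|\le e\min\{1,(4n/|\omega|)^n\}$ for real $\omega$. Therefore
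$$
1=\langle G,V\rangle\le C\max_{-8n\le\omega\le8n}|V(\omega)|+C2^{-n}e^\sigma .
$$
Choose $n\asymp\sigma$ so that the last term is at most $1/2$. Then the maximum is at least $c$.

Let $m(r)=\max_{|w-i|=r}|V(w)|$. We have just shown that $m(9n)\ge c$, and (2.3) gives $m(18n)\le e^{C\sigma}$. By Hadamard's three circles theorem,
$$
\log m(9n)\le\theta\log m(\tfrac12)+(1-\theta)\log m(18n),\qquad\theta=\frac{\log2}{\log(36n)} .
$$
Hence $|V(z)|\ge\exp(-C\sigma\log\sigma)$ at some $z$ with $|z-i|=\frac12$.

Fix $R\ge2$ with $B_0\subset[1-R,R-1]$. By (2.3), for a suitable $C$ the function $W=V/(C\|V\|)$ has modulus at most 1 on the upper half-disc of radius $R$. On $B_0$, harmonic measure for this half-disc at $z$ is at least $c$ times Lebesgue measure, uniformly over $|z-i|=\frac12$. Subharmonicity and Jensen's inequality give
$$
-C\sigma\log\sigma\le\log|W(z)|\le c\int_{B_0}\log|W|\le c|B_0|\log\Big(\frac1{|B_0|}\int_{B_0}|W|\Big).
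$$
This is the asserted bound on $\varepsilon(X)$. $\square$

**PROOF OF THEOREM 1.** If the constant $c$ in the theorem is small enough, there is a design $X$ of size $N$ with $\varepsilon(X)\le1/(52C_1M)$. Take $\mu$ from Lemma 2.

For $|j|\le M$ we have $|w_j|\le13M$. If also $|w_j|\ge\max(2,4C_1)$, then the right-hand side of (4.3) at $w_j$ is at most $1/(2|w_j|)$. For such $j$, (2.3), (4.3) and (4.1) give
$$
\|k_{w_j}\|\le|A(w_j)|\le2|w_j|\,|\mu(w_j)|\le C(13M)^{N+1}.
$$
For the remaining $j$, $\|k_{w_j}\|\le C$. Thus $\sum_{|j|\le M}\|k_{w_j}\|\le\exp(CN\log M)$, and Lemma 3 gives the required bound for every design of size $M$. $\square$

For the sharp polynomial bounds, we need information at heights where the error term in (4.3) exceeds the main term.

**LEMMA 4.** *There are $c$ and $C$ with the following property. Suppose $\varepsilon=\varepsilon(X)\le c$ and $y\ge C$, and let $\mu$ be as in Lemma 2. Then, for some $v\in[y,2y]$,*
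$$
\|k_{iv}\|\le Cy\exp(C\varepsilon^2y)\,|\mu(iv)| . \tag{4.4}
$$
*Consequently, if $X$ has size $N$ and $1\le x\le y$,*
$$
C\varepsilon^2y\ge\min_{y\le v\le2y}\log\|k_{iv}\|-\max_{0\le u\le x}\log\|k_{iu}\|-N\log\frac{22y}x-\log(Cy). \tag{4.5}
$$

**PROOF.** Put $s=\min\{y/2,(4C_1\varepsilon)^{-2}\}$. The hypotheses let us assume $s\ge4C_1$. By (4.3), the function $U=s\mu/(4A)$ satisfies $|U|\le1$ on $\operatorname{Im}w\ge s/2$, and $|U(is)|\ge1/8$.

On that half-plane, consider the Green potential
$$
h(w)=\frac1y\int_y^{2y}\log\Big|\frac{w-i(s-v)}{w-iv}\Big|\,dv .
$$
It is continuous and nonnegative, it vanishes on the boundary line, and it is harmonic off the segment $[iy,2iy]$. The integrand is at most $\log(1+4y/|\operatorname{Im}w-v|)$, so $h$ is bounded by an absolute constant $C_0$. Moreover $h(is)\ge s/(2y)$.

Let $m\in(0,1]$ be the maximum of $|U|$ on the segment. The function $\log|U|-(h/C_0)\log m$ is subharmonic off the segment and bounded above. It is nonpositive on the segment and on the boundary line, hence throughout the half-plane. Evaluating at $is$ gives
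$$
\log m\ge-Cy/s\ge-C(1+\varepsilon^2y).
$$
Since $\|k_{iv}\|\le|A(iv)|$ for $v\ge1$, this proves (4.4). Then (4.5) follows from (4.2) and $|\mu(iu)|\le C_1\|k_{iu}\|$. $\square$

In the two remaining proofs we may assume that $\varepsilon(X)\le c$, since otherwise the conclusions are immediate.

**PROOF OF THEOREM 2.** All derivatives of $Z$ exist, so $\omega^n\in\mathscr V$. The upper bound on $f$ gives $\|\omega^n\|\le(Cn)^{n/\beta}$ for $n\ge1$. Since $\|k_{iv}\|\ge v^n/\|\omega^n\|$, taking $n$ to be the integer part of a small multiple of $y^\beta$ yields
$$
\log\|k_{iv}\|\ge c_2y^\beta\qquad(v\ge y\ge C) \tag{4.6}
$$
for some $c_2>0$. In (4.5), take $x=1$ and $y=(LN\log N)^{1/\beta}$, with $L$ a large constant. The right-hand side is then at least $c_2y^\beta/2$. So $\varepsilon^2\ge cy^{\beta-1}$, which proves (a).

For (b), note that $\operatorname{Re}(1-iw)^\beta\ge\cos(\pi\beta/2)|1-iw|^\beta$ in the closed upper half-plane. By the lower bound on $f$, there is $b>0$ such that, for $\varphi\in\mathscr V_0$, the function $\varphi(w)\exp\{-b(1-iw)^\beta\}$ has $\mathcal H^2$ norm at most $C\|\varphi\|$. Evaluating at $iu$ for $u\ge1$, and using (2.3) for $u\le1$, gives
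$$
\log\|k_{iu}\|\le C_2x^\beta\qquad(0\le u\le x,\ x\ge1).
$$
Fix the ratio $y/x\ge1$ so that $C_2x^\beta\le c_2y^\beta/4$, and then take $y=(LN)^{1/\beta}$ with $L$ large. Again (4.5) gives $\varepsilon^2\ge cy^{\beta-1}$, which is the first claim of (b).

For the equally spaced design, write $\mu(\omega)=\sum_jc_je^{i\omega j/(N-1)}$. Parseval's identity on $|\omega|\le\pi(N-1)$ and the lower bound on $f$ give $\sum|c_j|^2\le\exp(CN^\beta)\|\mu\|^2$. Hence $|\mu(iv)|\le\sum|c_j|\le\exp(CN^\beta)$ for all $v\ge0$. Now (4.4) and (4.6), with $y=LN$ and $L$ large, give $\varepsilon^2\ge cN^{\beta-1}$. $\square$

**PROOF OF (3.3).** Take $x=a_{2N}$ and $y=240x$. For large $N$, (3.5) and (4.5) give
$$
C\varepsilon^2y\ge\sum_j\log\frac{a_j+y}{a_j+x}-N\log5280-2\log(Cy).
$$
Each term with $j\le2N$ is at least $\log120$, and $2\log120-\log5280>1$. Each term with $j>2N$ is at least $\log(1+x/a_j)\ge x/(2a_j)$. Therefore
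$$
C\varepsilon^2y\ge\tfrac12x\tau_{2N}+N-2\log(Cy).
$$
Since $\log y=o(N)$, it follows that $\varepsilon^2\ge c\tau_{2N}$ for large $N$. $\square$

## 5. Prediction with an incorrect spectral density

Suppose predictions are computed under $f$, while the true density is $f_\rho=(1+\rho)f$. Here $\rho$ is real, even and measurable, vanishes off $B$, and satisfies $|\rho|\le\frac12$. The two densities thus agree exactly at high frequencies.

For a real linear predictand determined by $Z$ on $[0,1]$, let $e$ and $e_\rho$ be the errors of the best linear predictors under $f$ and $f_\rho$. Let $E$ and $E_\rho$ be the corresponding expectations. The worst cases of the two criteria in Stein (1999) are
$$
\Delta_1(X)=\sup\frac{E_\rho(e-e_\rho)^2}{E_\rho e_\rho^2},\qquad
\Delta_2(X)=\sup\frac{|Ee^2-E_\rho e^2|}{E_\rho e^2},
$$
where the suprema are over $\rho$ and over predictands with nonzero error. The first measures loss of efficiency. The second measures the error in the reported mean squared error.

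**THEOREM 4.** *For every $f$ and $B$ as in Section 2 and every design $X$,*
$$
\tfrac13\Lambda(X)\le\Delta_2(X)\le\Lambda(X),\qquad\Delta_1(X)\le\Lambda(X).
$$
*If $X$ contains 0 and 1, then also $\Delta_1(X)\ge c\,\varepsilon(X)^2$. Consequently, Theorems 1–3 and Corollaries 1 and 2 hold with $\Delta_2$ in place of $\Lambda$. They hold with $\Delta_1$ in place of $\Lambda$ when all designs are required to contain 0 and 1.*

So even when the misspecification is confined to a bounded band, no process has a worst case rate $O(1/H(N^{1+\eta}))$ over these classes of designs. Some restriction on the design is needed for $\Delta_1$, since with no observations the two predictors coincide. The designs in Stein's Theorem 3 contain both endpoints.

**PROOF OF THEOREM 4.** Let $V\in\mathscr V_X^\perp$ correspond to $e$. Then $E_\rho e^2-Ee^2=\int\rho|V|^2f$, and both $E_\rho e^2$ and $E_\rho e_\rho^2$ lie between $\frac12\|V\|^2$ and $\frac32\|V\|^2$. This gives the bounds on $\Delta_2$, the lower one by taking $\rho=\frac121_B$.

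Under $f_\rho$, the difference $e-e_\rho$ is the projection of $e$ onto the observations. Since $V$ is orthogonal to $\mathscr V_X$ under $f$,
$$
E_\rho(e-e_\rho)^2=\sup_{0\ne\mu\in\mathscr V_X}\frac{|\int\rho V\bar\mu f|^2}{\int|\mu|^2f_\rho}\le\frac12\int_B|V|^2f .
$$
Hence $\Delta_1(X)\le\Lambda(X)$.

For the lower bound, take $\mu=e^{i\omega t}$ with $t\in\{0,1\}$, and take $\rho=\frac121_B\operatorname{sgn}\operatorname{Re}(e^{-i\omega t}V)$. This $\rho$ is even because $V(-\omega)=\overline{V(\omega)}$. The same symmetry gives
$$
\int\rho V\bar\mu f=\frac12\int_B|\operatorname{Re}(e^{-i\omega t}V)|f .
$$
Now $|\operatorname{Re}V|+|\operatorname{Re}(e^{-i\omega}V)|\ge|V|\,|\sin\omega|$. So for one of the two values of $t$, the last integral is at least $c\int_{B_0}|V|$. Restricting the supremum that defines $\varepsilon(X)$ to real errors reduces it by at most a factor of 2. Thus $\Delta_1(X)\ge c\,\varepsilon(X)^2$.

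The upper bounds of Section 3 carry over because $X_n$ contains 0 and 1. The arguments of Section 4 use $\Lambda$ only through the inequality $\varepsilon(X)^2\le C\Lambda(X)$, so they carry over as well. $\square$

## APPENDIX

The results also apply to the regression design problem of Sacks and Ylvisaker (1966). Assume $\mathscr V\ne L^2(f)$, and consider $Y(t)=\theta e^{i\xi t}+Z(t)$ on $[0,1]$, where $\xi$ is known and $\theta$ is an unknown complex amplitude.

The linear statistic corresponding to $\varphi\in\mathscr V$ has mean $\theta\varphi(\xi)$ and variance $\|\varphi\|^2$. So the best complex linear unbiased estimator of $\theta$ has precision $\|k_\xi\|^2$ under continuous observation, and precision $\|P_Xk_\xi\|^2$ under the design $X$. The precision lost by sampling, integrated over the band, is
$$
\Gamma(X)=\int_B\big(\|k_\xi\|^2-\|P_Xk_\xi\|^2\big)f(\xi)\,d\xi .
$$
The argument for (3.6) shows that $\Lambda(X)\le\Gamma(X)$ for every design, and the proof of (3.2) bounds $\Gamma(X_n)$ itself. Therefore Theorems 1–3 and Corollaries 1 and 2 hold with $\Gamma$ in place of $\Lambda$.

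The integration over $\xi$ cannot be dropped. For the covariance $K(t)=\max(1-|t|,0)$ we have $K(t)+K(1-t)=1$ on $[0,1]$, so the two endpoints alone lose no precision at $\xi=0$.
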